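# Learning Anchor Hidden Markov Models with Arbitrary Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of anchor hidden Markov models (HMMs), in which every hidden state has a word that no other state emits. Stratos, Collins and Hsu (2016) gave a consistent estimator under the assumption that the transition matrix has full rank. We remove this assumption. From trigram probabilities, our algorithm computes in polynomial time a smallest anchor HMM that generates the observed process. It therefore recovers the parameters whenever they are identifiable, and we characterize exactly when they are. From samples, it learns an anchor HMM with no more states than the target, with a sample size that is linear in the vocabulary and involves no condition number of the transitions. The anchor condition cannot be weakened in the same generality: if anchors need only be 99% pure, the learning problem is NP-hard.

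## 1 Introduction

Recovering an HMM from unlabeled sequences is intractable in general, so provable methods rely on structure. Stratos et al. (2016) proposed a structure suited to part-of-speech tagging: each tag has an *anchor*, a word that occurs under that tag alone. Their main result (Theorem 4.1 of their paper) recovers an anchor HMM from exact moments, provided that all $m$ states have positive probability and the transition matrix $T$ has rank $m$.

The rank assumption is a real restriction. It fails as soon as two tags have the same distribution over following tags. When it holds, tensor methods can already recover the model without using anchors (Anandkumar et al., 2012). Later work weakened the anchor condition but kept the rank assumption (Huang et al., 2018).

In this work, we show that anchors make the rank assumption unnecessary. We make four contributions.

First, for an anchor HMM with any transition matrix, we compute an equivalent anchor HMM with the fewest states, and we describe all such models (Theorem 4.1).

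Second, we give a necessary and sufficient condition for identifiability among anchor HMMs, which can be tested in polynomial time (Theorem 4.2). The condition can hold with $\mathrm{rank}(T)=3$ for arbitrarily many states, even if words have up to four possible tags.

Third, we give a polynomial-time learner that works from samples and returns an anchor HMM with at most $m$ states (Theorem 4.3). Its only quantitative assumption is a lower bound on the frequency of one anchor per state. Its parameter estimates converge at the parametric rate for every identifiable model (Theorem 4.4).

Fourth, we show that neither trigrams nor exact anchors can be given up. Pairwise statistics do not determine the model (Proposition 5.1), and learning with nearly pure anchors is NP-hard (Theorem 5.1). Stratos et al. asked how far their factorization condition can be relaxed. Our answer is that its rank requirement can be dropped, but that its purity requirement then cannot be loosened by any constant.

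The main difficulty is that, without a rank assumption, the trigram distribution can have many factorizations, and the one we find may be far from the true one. The central step is Proposition 4.3. It shows that *every* approximate factorization with frequent anchors yields an HMM that is accurate on long sequences.

Section 2 fixes notation and Section 3 defines the model. Section 4 derives the algorithms and their guarantees. Section 5 establishes their limits, and Section 6 reviews earlier work.

## 2 Notation

We write $[n]=\{1,\dots,n\}$. The $x$-th row of a matrix $A$ is $A_x$, the identity matrix is $\mathrm{Id}$, and $e_s$ is a standard basis vector. For any array, $\|\cdot\|$ is the sum of the absolute values of its entries. The product of two distributions is $p\otimes f$, and $\mathrm{conv}$ denotes the convex hull. A definition with $\propto$ normalizes a nonnegative vector to sum to one; the zero vector is replaced by the uniform distribution. Running times refer to rational inputs and are measured in their bit length.

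## 3 The Anchor Hidden Markov Model

An HMM $\theta=(\pi,T,O)$ has states $[m]$ and words $[n]$. It starts in state $h$ with probability $\pi_h$, moves from $h$ to $h'$ with probability $T_{h',h}$, and emits $x$ from $h$ with probability $O_{x,h}$. We write $P_\theta^\ell$ for the distribution of its first $\ell$ words.

**Definition 3.1** (Stratos et al., 2016). *A word $a$ is an **anchor** of $h$ if $O_{a,h}>0$ and $O_{a,h'}=0$ for all $h'\ne h$. An **anchor HMM (A-HMM)** is an HMM in which every state has an anchor.*

**Definition 3.2.** *Models $\theta,\theta'$ are **equivalent** if $P^\ell_\theta=P^\ell_{\theta'}$ for all $\ell$. An A-HMM with $m$ states is **minimal** if no equivalent A-HMM has fewer states. It is **identifiable** if every equivalent A-HMM with at most $m$ states equals it up to a permutation of states.*

Both notions are relative to the class of A-HMMs. The bound on the number of states is needed because a state with two anchors can always be split in two.

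## 4 Parameter Estimation for A-HMMs

We represent each word by the joint distribution of its two neighbors, select anchors among these representations, and compute the parameters in closed form.

### 4.1 NMF

Separable non-negative matrix factorization (NMF) asks for a few rows of a matrix whose convex hull contains all rows. Without noise, linear programming finds the vertices of the hull, whatever its dimension (Arora et al., 2012). With noise, we need a selection rule that does not exceed $m$ rows even when the vertices are poorly separated. Figure 1 gives a rule that suffices for our purpose. It is used only in Section 4.4, and we have not optimized its error.

The linear program is a variant of that of Bittorf et al. (2012). The exchange step is the determinant search used for barycentric spanners (Awerbuch and Kleinberg, 2004). Its application to a Markov chain is suggested by the connection between rooted forests and hitting times (Avena and Gaudillière, 2018).

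> **Select-Anchors**
>
> **Input:** points $z_1,\dots,z_q$, tolerance $\tau$
>
> - Minimize $\sum_j\omega_j$ over $\omega\in\mathbb R^q$ and row-stochastic $C\in\mathbb R^{q\times q}$, subject to $C_{i,j}\le\omega_j$ and $\|z_i-\sum_jC_{i,j}z_j\|\le\tau$. Let $k$ be the optimum, rounded up.
> - For $S\subseteq[q]$, let $Z(S)$ be the determinant of $\mathrm{Id}-C$ with the rows and columns in $S$ deleted.
> - Choose a set $S$ of size $k$ that meets every closed communicating class of the Markov chain $C$.
> - While exchanging one element of $S$ can more than double $Z(S)$, make such an exchange.
>
> **Output:** $S$

Figure 1: Anchor selection from noisy points.

**Proposition 4.1.** *Suppose that every $z_i$ is within $\tau$ of the convex hull of some fixed $m$ of the points. Then **Select-Anchors** runs in polynomial time, $|S|\le m$, and every $z_i$ is within $3mq\tau$ of $\mathrm{conv}\{z_s:s\in S\}$.*

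*Proof.* The indicator vector of the $m$ points is a feasible $\omega$, so $k\le m$. Each closed class has $\omega$-weight at least one. There are thus at most $k$ such classes, and the initial set exists.

If $S$ misses a closed class, then $Z(S)=0$. Otherwise, put $U=[q]\setminus S$ and $G=(\mathrm{Id}-C_{U,U})^{-1}$. The entry $G_{j,i}$ is the expected number of visits to $i$, starting from $j$, before the chain hits $S$. The strong Markov property and Cramer's rule give
$$0\le G_{j,i}\le G_{i,i},\qquad 1\le G_{i,i}=Z(S\cup\{i\})/Z(S).$$
Adding elements one at a time shows that $0<Z(S)\le Z([q])=1$. The initial value of $Z$ is a positive rational of polynomial length, so there are polynomially many exchanges.

Let $S$ be the final set, fix $i\in U$, and put $R=S\cup\{i\}$. Let $\Lambda_{j,r}$ be the probability that the chain started at $j$ first meets $R$ at $r$, with time zero included. Taking a Schur complement gives
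$$Z(R\setminus\{r\})/Z(R)=1-\textstyle\sum_jC_{r,j}\Lambda_{j,r}\qquad(r\in R).$$
Since $C_{r,j}\le\omega_j$ and $\sum_r\Lambda_{j,r}=1$, these $k+1$ ratios sum to at least $k+1-\sum_j\omega_j\ge1$. By the stopping rule,
$$Z(R)\le\textstyle\sum_{r\in R}Z(R\setminus\{r\})\le(2k+1)Z(S).$$
Hence every entry of $G$ is at most $2k+1\le3m$.

Stack the points as the rows of $z$. Then $z_U=GC_{U,S}z_S+G(z-Cz)_U$. The matrix $GC_{U,S}$ of hitting probabilities is row-stochastic, and each row of the last term has norm at most $3mq\tau$. □

### 4.2 Random Variables

Draw words $X_1,\dots,X_N$ and states $H_1,\dots,H_N$ from $\theta$. Add a start symbol $X_0=H_0=0$, and draw $I$ uniformly and independently from $[N-1]$. Define
$$u_x=P(X_I=x),\qquad v_w=P(X_{I-1}=w),\qquad\bar\pi_h=P(H_I=h).$$
Note that $v_0=1/(N-1)$ and that $v_x\le u_x$ for $x\in[n]$.

**Definition 4.1.** *For $\gamma>0$, an A-HMM is **$\gamma$-anchored** if every state $h$ has an anchor $a_h$ with $v_{a_h}\ge\gamma$.*

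This holds for some $\gamma$ exactly when every state can be reached by position $N-2$. Once unreachable states are deleted, $N\ge m+2$ always suffices.

To save samples, we will pool rare words when they occur as context. Given $F\subseteq[n]$, let $\phi$ fix the elements of $F\cup\{0\}$ and send all other words to one new symbol. Unless stated otherwise, $F=[n]$. The **trigram distribution** $Q$ is the law of $(\phi(X_{I-1}),X_I,\phi(X_{I+1}))$. For $u_x>0$, define
$$\Omega_x(w,y)=Q(w,x,y)/u_x,$$
and let $p_x$ and $f_x$ be the marginals of $\Omega_x$ in $w$ and $y$. Statements about $\Omega_x$ always refer to words with $u_x>0$.

### 4.3 Derivation of a Learning Algorithm

We start from Proposition 4.1 of Stratos et al. (2016), applied to a pair of neighbors and stated without its rank hypothesis.

**Proposition 4.2.** *In any A-HMM, choose an anchor $a_h$ for each state with $\bar\pi_h>0$, and put $\Theta_h=\Omega_{a_h}$. Then $\Theta_h=p_{a_h}\otimes f_{a_h}$ is the law of the context given $H_I=h$, and*
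$$\Omega_x=\sum_h\widetilde O_{x,h}\Theta_h,\qquad\text{where }\widetilde O_{x,h}=P(H_I=h\mid X_I=x).$$
*In particular, $\mathcal K:=\mathrm{conv}\{\Omega_x\}=\mathrm{conv}\{\Theta_h\}$.*

*Proof.* Given $I=i$ and $H_i=h$, the words $X_{i-1},X_i,X_{i+1}$ are independent, and the laws of the last two do not depend on $i$. The three words are therefore independent given $H_I=h$ alone. Now condition on $X_I=x$ and sum over $h$. For an anchor, the sum has a single term. □

We next describe how to turn a factorization into an HMM. Let $\hat Q$ be any distribution on the index set of $Q$, and compute $\hat u_x,\hat\Omega_x,\hat p_x,\hat f_x$ from it as above. Let $S\subseteq F$ have $\hat u_s>0$ for all $s\in S$. Let $B\in\mathbb R^{n\times S}$ be row-stochastic, with $B_s=e_s$ for $s\in S$. Define $\mathbf{Assemble}(\hat Q,S,B)$ to be the HMM on the state set $S$ given by
$$\rho_s=\sum_x\hat u_xB_{x,s},\qquad\hat O_{x,s}=\frac{\hat u_xB_{x,s}}{\rho_s},\qquad\hat\pi_s\propto\rho_s\hat p_s(0),\qquad\hat T_{s',s}\propto\frac{\hat f_s(s')}{\hat O_{s',s'}},\tag{1}$$
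where $\hat T$ is normalized by columns. This is an A-HMM, in which the word $s$ anchors the state $s$. No matrix is inverted. The trigram distribution fitted by the factorization is
$$J(w,x,y)=\hat u_x\sum_sB_{x,s}\,\hat p_s(w)\hat f_s(y).\tag{2}$$

**Proposition 4.3.** *Let $\theta$ be $\gamma$-anchored with $a_1,\dots,a_m\in F$, and let $Q$ be its trigram distribution. Suppose that $\hat u_s\ge\gamma/2$ for all $s\in S$. Then $\hat\theta=\mathbf{Assemble}(\hat Q,S,B)$ satisfies*
$$\|P^\ell_{\hat\theta}-P^\ell_\theta\|\le\frac{23\,\ell}{\gamma^2}\,\|J-Q\|\qquad\text{for all }\ell\ge N.$$

*Proof.* Put $a_0=0$ and $t_0=\pi$, and let $t_g$ be column $g$ of $T$ for $g\in[m]$. Write
$$\xi=\|J-Q\|,\qquad\xi_g=\xi/v_{a_g},\qquad\bar\xi=\xi/\gamma,\qquad\kappa=2/\gamma.$$
Thus $\xi_0\le N\xi$ and $\xi_g\le\bar\xi$ for $g\in[m]$. We may assume $23\ell\xi<2\gamma^2$, since the claim is trivial otherwise. Then $\xi\le\gamma/2$ and all $\xi_g\le1$. Since $\rho_s\le1$, we also have $1/\hat O_{s,s}\le\kappa$.

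Let $D_x=\mathrm{diag}(O_x)$ and $\hat D_x=\mathrm{diag}(\hat O_x)$. Let $\widetilde T_{s',s}=\hat f_s(s')/\hat O_{s',s'}$ be the transition matrix before normalization.

*Step 1: mapping true states to learned states.* For $g\in\{0\}\cup[m]$, define $\lambda_g\in\mathbb R^S$ by $\lambda_g(s)=\rho_s\hat p_s(a_g)/v_{a_g}$. Let $L$ have columns $\lambda_1,\dots,\lambda_m$. The event $X_{I-1}=a_g$ forces $H_{I-1}=g$. So the part of $Q-J$ with $w=a_g$, divided by $v_{a_g}$, gives
$$\sum_{x,y}\Big|\sum_ht_g(h)O_{x,h}f_{a_h}(y)-\sum_s\lambda_g(s)\hat O_{x,s}\hat f_s(y)\Big|\le\xi_g.\tag{3}$$
Summing over $y$ inside the absolute value yields
$$\|Ot_g-\hat O\lambda_g\|\le\xi_g,\qquad\text{and hence}\qquad\big|\|\lambda_g\|-1\big|\le\xi_g.\tag{4}$$

Define $\widetilde L_{s,h}=(OT)_{s,h}/\hat O_{s,s}$. For $s\in S$ we have $(\hat O\lambda_h)_s=\hat O_{s,s}\lambda_h(s)$. So by (4), every column of $\widetilde L-L$ has norm at most $\kappa\bar\xi$. Keeping only $y\in S$ in (3) and dividing by $\hat O_{y,y}$ gives
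$$\sum_x\|\widetilde LD_xt_g-\widetilde T\hat D_x\lambda_g\|\le\kappa\xi_g.\tag{5}$$

*Step 2: $\widetilde T$ is nearly stochastic.* Let $\psi(y)=1/\hat O_{y,y}-1$ for $y\in S$, and $\psi(y)=-1$ otherwise. Then $|\psi|\le\kappa$, and $\psi$ has mean zero under every column of $\hat O$. By (4), its mean under $Ot_h$ is at most $\kappa\bar\xi$ in absolute value, for each $h\in[m]$. Since $\psi\circ\phi=\psi$, conditioning on $H_I$ gives
$$\Big|\sum_{w,y}Q(w,s,y)\psi(y)\Big|\le u_s\kappa\bar\xi.$$
With $J$ in place of $Q$, the same sum equals $\hat u_s(\sum_{s'}\widetilde T_{s',s}-1)$. The middle marginal of $J$ is $\hat u$, so $u_s\le\hat u_s+\xi\le2\hat u_s$. Therefore
$$\Big|\sum_{s'}\widetilde T_{s',s}-1\Big|\le\frac{\kappa\xi+u_s\kappa\bar\xi}{\hat u_s}\le4\kappa\bar\xi.$$
Every column of $\hat T-\widetilde T$ thus has norm at most $4\kappa\bar\xi$. We now replace $\widetilde L$ by $L$ and $\widetilde T$ by $\hat T$ in (5). Using $\sum_x\|D_xt_g\|=1$ and $\sum_x\|\hat D_x\lambda_g\|=\|\lambda_g\|\le2$, we obtain
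$$\sum_x\|LD_xt_g-\hat T\hat D_x\lambda_g\|\le\kappa\xi_g+9\kappa\bar\xi.\tag{6}$$

*Step 3: errors add along a sequence.* Define
$$\alpha_j(x_{1:j})=\sum_gP_\theta(X_{1:j}=x_{1:j},H_j=g)\,\lambda_g,\qquad\hat\alpha_j(x_{1:j})=\hat T\hat D_{x_j}\cdots\hat T\hat D_{x_1}\hat\pi,$$
and let $E_j=\sum_{x_{1:j}}\|\alpha_j-\hat\alpha_j\|$. Since $\hat\pi\propto\lambda_0$, (4) gives $E_0\le\xi_0$. For $j\ge1$,
$$\alpha_j-\hat\alpha_j=\hat T\hat D_{x_j}(\alpha_{j-1}-\hat\alpha_{j-1})+\sum_gP_\theta(x_{1:j-1},H_{j-1}=g)\,(LD_{x_j}t_g-\hat T\hat D_{x_j}\lambda_g).$$
Every vector $z$ satisfies $\sum_x\|\hat T\hat D_xz\|\le\|z\|$, and $g=0$ occurs only for $j=1$. So (6) gives
$$E_{\ell-1}\le(1+\kappa)\xi_0+10(\ell-1)\kappa\bar\xi.$$
Finally, $P^\ell_{\hat\theta}(x_{1:\ell-1},\cdot)=\hat O\hat\alpha_{\ell-1}$. By (4), the distances between $P_\theta^\ell(x_{1:\ell-1},\cdot)$ and $\hat O\alpha_{\ell-1}$ sum to at most $\bar\xi$. The total error is at most
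$$E_{\ell-1}+\bar\xi\le3N\xi/\gamma+20\ell\xi/\gamma^2\le23\ell\xi/\gamma^2.\qquad□$$

Figure 2 gives the resulting algorithm for exact probabilities. A vertex is not a convex combination of other vertices, so $\mathcal P_s=\{e_s\}$ for $s\in S$, as **Assemble** requires.

> **Learn-Minimal-HMM**
>
> **Input:** trigram distribution $Q$
>
> - Choose a set $S$ containing, for each vertex of $\mathcal K=\mathrm{conv}\{\Omega_x\}$, one word $s$ with $\Omega_s$ equal to that vertex.
> - For each $x$ with $u_x>0$, choose $B_x$ in
> $$\mathcal P_x=\Big\{b\in\mathbb R^S: b\ge0,\ \sum_sb_s=1,\ \sum_sb_s\Omega_s=\Omega_x\Big\}.$$
> The remaining rows of $B$ have no effect.
>
> **Output:** $\mathbf{Assemble}(Q,S,B)$

Figure 2: Learning from exact trigram probabilities. The number of states is not an input.

**Theorem 4.1.** *Let $\theta$ be an A-HMM with an arbitrary transition matrix, all of whose states can be reached by position $N-2$.*

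1. ***Learn-Minimal-HMM** outputs a minimal A-HMM equivalent to $\theta$, in polynomial time. In particular, it outputs $\theta$ up to a permutation whenever $\theta$ is identifiable.*
2. *The map $B\mapsto\mathbf{Assemble}(Q,S,B)$ is a bijection from the polytope $\mathcal P=\prod_x\mathcal P_x$ onto the minimal A-HMMs equivalent to $\theta$, taken up to permutation.*

*Proof.* After duplicate points are removed, each vertex test and each choice of $B_x$ is a linear program. By Proposition 4.2, each vertex is some $\Theta_h$, so $\Omega_s=p_s\otimes f_s$ for $s\in S$. Thus $J=Q$ for every $B\in\mathcal P$. Proposition 4.3, with $\gamma$ small enough, shows that the output is equivalent to $\theta$.

Let $\theta'$ be any equivalent A-HMM. It has the same $Q$, and hence the same $\mathcal K$. By Proposition 4.2, it has at least $|S|$ states with $\bar\pi'_h>0$. This proves part 1.

Suppose that $\theta'$ has exactly $|S|$ states. Then $\bar\pi'>0$ and the $\Theta'_h$ are the vertices of $\mathcal K$. Label the states by $S$ so that $\Theta'_s=\Omega_s$, and take $B=\widetilde O'\in\mathcal P$. In (1) we get $\rho=\bar\pi'$, and $\hat O=O'$ by Bayes' rule. Since $B_s=e_s$, the word $s$ anchors the state $s$ of $\theta'$. Therefore
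$$\rho_sp_s(0)=\pi'_s/(N-1),\qquad f_s(s')=O'_{s',s'}T'_{s',s},$$
and (1) returns $\theta'$. So the map is surjective.

For injectivity, note that a permutation between two outputs must fix each state $s$, since it is the only state that emits the word $s$. Moreover, $B_{x,s}=u_s\hat O_{x,s}/(u_x\hat O_{s,s})$ can be read off from the output. □

The algorithm also succeeds under the precise hypotheses of Stratos et al. (2016), namely $N\ge2$, $\bar\pi>0$ and $\mathrm{rank}(T)=m$. In that case the columns of $OT$ are linearly independent, and hence so are the $\Theta_h$. They are then all vertices, $\mathcal P=\{\widetilde O\}$, and the computation in the surjectivity argument returns $\theta$.

We now express identifiability in terms of the parameters.

**Condition 4.1.** *For every word $x$, the only $c\in\mathbb R^m$ satisfying*
$$T\,\mathrm{diag}(c)\,T=0,\qquad T\,\mathrm{diag}(c)\,\pi=0,\qquad c_h\ge0\ \text{ whenever }O_{x,h}=0$$
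*is $c=0$.*

**Theorem 4.2.** *An A-HMM with no unreachable state is identifiable if and only if it satisfies Condition 4.1. This can be decided in polynomial time.*

*Proof.* Take $N=m+2$. By Theorem 4.1, $\theta$ is identifiable exactly when $\Theta_1,\dots,\Theta_m$ are distinct vertices of $\mathcal K$ and $\mathcal P$ is a single point. This is equivalent to saying that every $\Omega_x$ has a unique representation as a convex combination of $\Theta_1,\dots,\Theta_m$. Indeed, uniqueness for the anchors already says that the $\Theta_h$ are distinct vertices.

The $(w,y)$ entry of $\sum_hc_h\bar\pi_h\Theta_h$ is
$$\sum_{g=0}^mP(H_{I-1}=g,X_{I-1}=w)\,\big(OT\,\mathrm{diag}(c)\,t_g\big)_y.$$
Taking $w=a_g$ isolates one term with a positive coefficient, and $O$ is injective. So $\sum_hc_h\bar\pi_h\Theta_h=0$ exactly when the two equations in Condition 4.1 hold. In that case, summing all entries gives $\sum_hc_h\bar\pi_h=0$.

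The representations of $\Omega_x$ are therefore the nonnegative vectors $\widetilde O_x+\mathrm{diag}(\bar\pi)c$, where $c$ solves the two equations. The vectors $\widetilde O_x$ and $O_x$ have the same zeros, and $c$ may be scaled down. So a second representation exists exactly when Condition 4.1 fails at $x$. The condition cannot fail at a word with $O_x=0$, because $c\ge0$ and $\sum_hc_h\bar\pi_h=0$ force $c=0$.

To test the condition, add the constraint $c_h=1$ or $c_h=-1$ and check feasibility, for each $x$ and $h$. This takes $2mn$ linear programs. □

### 4.4 Estimation from Samples

Vertices are unstable under sampling noise, so the algorithm in Figure 3 uses **Select-Anchors** instead. It considers only frequent words whose two neighbors are nearly independent.

> **Learn-From-Samples**
>
> **Input:** estimated trigram distribution, frequency bound $\gamma$, error bound $\eta$
>
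> - Set $F=\{x:\hat u_x\ge\gamma/2\}$, and pool contexts outside $F$ to obtain $\hat Q$.
> - Set $\beta=4\eta/\gamma$, $\ \Pi_x=\hat p_x\otimes\hat f_x$, and $\mathcal C=\{x\in F:\|\hat\Omega_x-\Pi_x\|\le3\beta\}$.
> - Compute $S\leftarrow$ **Select-Anchors**$(\{\hat\Omega_x\}_{x\in\mathcal C},\,2\beta)$.
> - Set $B_s=e_s$ for $s\in S$. For every other $x$ with $\hat u_x>0$, let $B_x$ minimize $\|\hat\Omega_x-\sum_sb_s\Pi_s\|$ over probability vectors $b$.
>
> **Output:** $\hat\theta=\mathbf{Assemble}(\hat Q,S,B)$

Figure 3: Learning from estimated trigram probabilities.

**Theorem 4.3.** *Let $\theta$ be a $\gamma$-anchored A-HMM with $m$ states and an arbitrary transition matrix. Suppose that $\|\hat Q-Q\|\le\eta\le\gamma/4$, where both distributions are pooled by the set $F$ of Figure 3. Then **Learn-From-Samples** runs in polynomial time and outputs an A-HMM with at most $m$ states such that*
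$$\|P^\ell_{\hat\theta}-P^\ell_\theta\|\le1541\,\ell m\eta/\gamma^4\qquad\text{for all }\ell\ge N.$$

*Proof.* We have $|\hat u_x-u_x|\le\gamma/4$. So $F$ contains every $a_h$, and $u_x>0$ for all $x\in F$. Let $\eta_x=\|\hat Q(\cdot,x,\cdot)-Q(\cdot,x,\cdot)\|$, so that $\sum_x\eta_x\le\eta$. When $u_x$ and $\hat u_x$ are positive,
$$\hat u_x\|\hat\Omega_x-\Omega_x\|\le\eta_x+|u_x-\hat u_x|\le2\eta_x.\tag{7}$$
In particular, $\|\hat\Omega_x-\Omega_x\|\le\beta$ for $x\in F$. As $\Theta_h$ is a product distribution, $\|\Pi_{a_h}-\Theta_h\|\le2\beta$. Hence $a_h\in\mathcal C$.

For $x\in\mathcal C$, Proposition 4.2 gives $\|\hat\Omega_x-\sum_h\widetilde O_{x,h}\hat\Omega_{a_h}\|\le2\beta$. So Proposition 4.1 applies with $q\le2/\gamma$. It shows that $|S|\le m$ and that each $\hat\Omega_{a_h}$ is within $12m\beta/\gamma$ of $\mathrm{conv}\{\hat\Omega_s:s\in S\}$. The distance from each $\Theta_h$, and hence from each $\Omega_x$, to $\mathrm{conv}\{\Pi_s:s\in S\}$ is therefore at most
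$$\beta+12m\beta/\gamma+3\beta\le64m\eta/\gamma^2=:\zeta.$$
We claim that whenever $\hat u_x>0$,
$$\hat u_x\Big\|\hat\Omega_x-\sum_sB_{x,s}\Pi_s\Big\|\le2\eta_x+\hat u_x\zeta.\tag{8}$$
For $x\in S$, this follows from $3\beta\le\zeta$. For $x\notin S$ with $u_x>0$, it follows from (7) and the optimality of $B_x$. For $u_x=0$, it follows from $\hat u_x=\eta_x$.

Summing (8) gives $\|J-\hat Q\|\le2\eta+\zeta$, so $\|J-Q\|\le67m\eta/\gamma^2$. Proposition 4.3 completes the proof. □

The next corollary allows the data to come from a distribution that is only close to an A-HMM.

**Corollary 4.1.** *Let $\theta$ be $\gamma$-anchored. Estimate the trigram distribution from $M$ independent sequences drawn from a distribution $\mathcal D$ with $\|\mathcal D-P^N_\theta\|\le\alpha$. If*
$$\alpha+\sqrt{\frac{30n}{\gamma^2M}}+\sqrt{\frac{2\ln(1/\delta)}{M}}\le\eta\le\frac\gamma4,$$
*then the conclusion of Theorem 4.3 holds with probability at least $1-\delta$. In particular, for $\alpha=0$ and $\epsilon\le1$, we obtain $\|P^N_{\hat\theta}-P^N_\theta\|\le\epsilon$ from*
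$$M=O\Big(\frac{N^2m^2\,(n+\ln(1/\delta))}{\gamma^{10}\,\epsilon^2}\Big)\ \text{ sequences.}$$

*Proof.* First pool by the fixed set $F^+=\{x:u_x\ge\gamma/4\}$. The resulting table has $d\le n(4/\gamma+2)(4/\gamma+1)\le30n/\gamma^2$ cells. Each sequence contributes a probability vector on these cells, and each coordinate of that vector has variance at most its mean. By Cauchy–Schwarz, the expected distance between the empirical average and its mean is at most $\sqrt{d/M}$.

Changing one sequence changes this distance by at most $2/M$. By McDiarmid's inequality, with probability at least $1-\delta$ the distance exceeds its expectation by at most $\sqrt{2\ln(1/\delta)/M}$. The mean is within $\alpha$ of $Q$, so the total error is at most $\eta$. On this event $F\subseteq F^+$, and further pooling cannot increase the error. □

For fixed $N$ and $\gamma$, the order $n/\epsilon^2$ is optimal, because the case $m=1$ already contains the estimation of an arbitrary distribution on $n-1$ words.

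The same estimator recovers parameters. We use the error bound of Hoffman (1952): if $\{b:Ab\le c\}$ is nonempty, then the distance from any point to this set is at most a constant depending on $A$ times the point's largest constraint violation.

**Theorem 4.4.** *In the setting of Theorem 4.3, there are constants $\eta_0,K>0$, depending only on $\theta$, $N$ and $\gamma$, with the following property. If $\eta\le\eta_0$, then there is a minimal A-HMM equivalent to $\theta$, on the same states as $\hat\theta$, whose parameters are all within $K\eta$ of those of $\hat\theta$. In particular, if $\theta$ is identifiable, then $M$ samples from $\theta$ recover it up to a permutation with error $O(\sqrt{(1+\ln(1/\delta))/M})$, with probability at least $1-\delta$, for all large $M$.*

*Proof.* In Figure 2 we may choose $S$ among the words $a_h$. This gives a minimal equivalent model that is still $\gamma$-anchored. So we may assume that $\theta$ is minimal.

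Now let $S$ and $B$ be as in Figure 3. By the proof of Theorem 4.3, $|S|\le m$ and $\|\Pi_s-\Omega_s\|\le4\beta$ for $s\in S$. Also, each $\Omega_s$ is within $6\beta$ of $p_s\otimes f_s$, and each $\Omega_x$ is within $\zeta+4\beta$ of $\mathrm{conv}\{\Omega_s:s\in S\}$. For fixed $\theta$ and $N$, these last two distances take finitely many values as $F,S,s,x$ vary. They are therefore zero when $\eta$ is small enough.

For $x\notin S$ with $u_x>0$, (7) and (8) give $\|\Omega_x-\sum_sB_{x,s}\Omega_s\|=O(\eta)$. Hoffman's bound provides a probability vector $B_x^*$ within $O(\eta)$ of $B_x$ such that $\Omega_x=\sum_sB^*_{x,s}\Omega_s$. Keep the other rows of $B$ unchanged.

The input $(Q,S,B^*)$ has $J=Q$ and $u_s\ge\gamma/4$ for $s\in S$. By Proposition 4.3, applied with $\gamma/2$, the model $\theta^*=\mathbf{Assemble}(Q,S,B^*)$ is equivalent to $\theta$. It has at most $m$ states, so it is minimal.

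At this input, $\rho_s$ and $\hat O_{s,s}$ are at least $\gamma/4$. Steps 1 and 2 of the proof of Proposition 4.3, with $\xi=0$, show that the normalizing constants in (1) are $1/(N-1)$ and $1$. So (1) is Lipschitz in a neighborhood of this input, uniformly in $B^*$, and $\hat\theta$ is within $O(\eta)$ of $\theta^*$. The last claim follows from Corollary 4.1. □

## 5 Limits of Learning

### 5.1 Bigrams Are Not Enough

The contexts constructed by Stratos et al. (2016) from neighboring words, and the estimator of Huang et al. (2018), use pairs of words. Pairs do not suffice in our setting.

**Proposition 5.1.** *There are two identifiable, inequivalent A-HMMs under which $(X_i,X_j)$ has the same law for all $i,j$.*

*Proof.* Let $Z_0,Z_1,\dots$ be independent fair bits and let $H_i=(Z_{i-1},Z_i)$. Each of the four states emits its own anchor with probability $1/2$, and otherwise emits a bit. In the first model the bit is $Z_{i-1}\oplus Z_i$. In the second it is a fresh fair bit.

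For $j\ne i$, the bit $Z_{i-1}\oplus Z_i$ is uniform and independent of $H_j$, so the pairwise laws agree. A bit between two anchors is determined by them in the first model but not in the second, so the models are inequivalent. Each $c_h/4$ is an entry of $T\,\mathrm{diag}(c)\,T$, so both models satisfy Condition 4.1. □

### 5.2 How Small the Rank Can Be

In tagging, most words have few possible tags. The rank needed for identifiability is governed by this ambiguity and need not grow with $m$. Call $O$ **$d$-ambiguous** if each of its rows has at most $d$ nonzero entries.

**Proposition 5.2.** *Let $1\le r\le m$ and $d\ge1$. The following are equivalent.*

1. *There is a stationary chain $(\pi,T)$ with $\mathrm{rank}(T)=r$ for which every $d$-ambiguous A-HMM is identifiable.*
2. *$r^2\ge\min(m,2d+1)$.*

*Proof.* Assume statement 2. For $0\le j<r$, define column-stochastic matrices by $U_{h,j}\propto h^{rj}$ and $W_{j,h}=h^j/w_h$, where $w_h=\sum_{j}h^j$. Both have rank $r$. So $T=UW$ is a positive stochastic matrix of rank $r$; let $\pi$ be its stationary distribution.

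If $T\,\mathrm{diag}(c)\,T=0$, then $W\mathrm{diag}(c)\,U=0$. This says that $\sum_hc_hq(h)/w_h=0$ for every polynomial $q$ of degree less than $r^2$. If $r^2\ge m$, interpolation gives $c=0$. Suppose instead that $r^2>2d$ and that $c\ge0$ outside a set $D$ of size at most $d$. Taking $q(h)=\prod_{g\in D}(h-g)^2$ shows that $c$ vanishes outside $D$, and interpolation on $D$ then gives $c=0$. So Condition 4.1 holds.

Now assume that statement 2 fails, and take any stationary chain of rank $r$. We may assume that all states are reachable, since otherwise no A-HMM on this chain is minimal. The linear map $c\mapsto T\,\mathrm{diag}(c)\,T$ has rank at most $r^2<m$. Its kernel therefore contains a nonzero $c$ with at most $r^2+1\le2d+1$ nonzero entries. Changing its sign if necessary, at most $d$ entries are negative. Since $\pi=T\pi$, also $T\,\mathrm{diag}(c)\,\pi=0$. Condition 4.1 then fails at a word emitted by exactly the states with $c_h<0$. □

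### 5.3 Approximate Anchors Are Not Enough

Call an HMM **$(\gamma,\sigma)$-anchored** if every state $h$ has a word $a_h$ with $v_{a_h}\ge\gamma$ and $P(H_I=h\mid X_I=a_h)\ge1-\sigma$. For $\sigma<1/2$, diagonal dominance gives $\|Oz\|_\infty\ge\gamma(1-2\sigma)\|z\|_\infty$. These models therefore have well-conditioned emissions.

**Theorem 5.1.** *Fix $N=4$ and any $\sigma\in(0,1/2)$. Consider a learner that receives $n,m,\gamma,\epsilon$ and samples from a $(\gamma,\sigma)$-anchored HMM $\theta$ with at most $m$ states. With probability at least $2/3$, it must output an HMM $\theta'$, anchored or not, with at most $m$ states and $\|P^4_{\theta'}-P^4_\theta\|\le\epsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no such learner runs in time polynomial in $n,m,1/\gamma,1/\epsilon$.*

For $\sigma=0$, Corollary 4.1 provides such a learner. The proof uses the set system with which Jiang and Ravikumar (1993) reduced vertex cover to the normal set basis problem; see also Shitov (2017). We choose weights that create approximate anchors, and we embed the result in an HMM.

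*Proof.* Let $(V,E)$ be a graph and $k\le|V|$ a bound on the size of a vertex cover. Fix a rational $t\in(0,\sigma/2]$.

*Construction.* Create words $b_i,b_i'$ for each vertex $i$, and four words $c_1,\dots,c_4$ for each edge, distinct across edges. Call these words *marks*, and identify them with unit vectors. For each edge, put
$$d_1=tc_1+tc_2,\qquad d_2=tc_2+tc_3,\qquad d_3=tc_3+c_4,\qquad d_4=c_4+tc_1.$$
Create one more word for each vertex $i$, with weight vector $A_i=b_i+tb_i'$. Create five more words for each edge $e=\{i,j\}$, $i<j$, with weight vectors
$$A_{e,0}=d_1+d_3=d_2+d_4,$$
$$A_{e,1}=d_1+t^2b_i,\quad A_{e,2}=d_2+t^2b_j,\quad A_{e,3}=td_3+b_i',\quad A_{e,4}=td_4+b_j'.$$
Let $\mathcal D$ give the sequence $(x,c,c,c)$ probability proportional to $A_x(c)$. Its smallest positive probability $\mu$ is inverse polynomial in the size of the graph. Set
$$m_0=|V|+4|E|+k,\quad m=m_0+2|V|+4|E|,\quad\gamma=\mu/3,\quad\nu=\mu/(2m),\quad\epsilon=\nu^3/2.$$

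*A small cover gives a target model.* Let $U$ be an inclusion-minimal vertex cover with $|U|\le k$. Assign each edge to an endpoint in $U$. By minimality, every vertex of $U$ receives an edge. Choose the following vectors as *factors*:

- $A_i$ for $i\notin U$, and $b_i,b_i'$ for $i\in U$;
- $d_1,d_3,A_{e,2},A_{e,4}$ if $e=\{i,j\}$ is assigned to $i$;
- $d_2,d_4,A_{e,1},A_{e,3}$ if $e$ is assigned to $j$.

There are at most $m_0$ factors. Let $z_h$ be factor $h$ normalized to sum to one. The definitions above give representations $A_x=\sum_hW_{x,h}z_h$ with $W\ge0$, where a vector that is itself a factor is represented by that factor alone.

Create a state for each factor, with $\pi_h\propto\sum_xW_{x,h}$ and $O_{x,h}\propto W_{x,h}$. Create an absorbing state for each mark, which emits that mark. Let state $h$ move to these absorbing states according to $z_h$. This HMM has at most $m$ states and generates $\mathcal D$.

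Every word has $v_x\ge\gamma$. The absorbing states and the factors of the form $A_x$ have exact anchors. For an edge $e$ assigned to $i$, the remaining factors have the following approximate anchors.

| Factor | Word | Posterior probability |
|---|---|---|
| $b_i$ | $i$ | $1/(1+t)$ |
| $b_i'$ | $(e,3)$ | $1/(1+t+t^2)$ |
| $d_1$ | $(e,1)$ | $2/(2+t)$ |
| $d_3$ | $(e,0)$ | $(1+t)/(1+3t)$ |

An edge assigned to $j$ is symmetric. All entries are at least $1-2t$, so the HMM is $(\gamma,\sigma)$-anchored.

*An accurate model gives a small cover.* Let $\theta'$ have at most $m$ states and satisfy $\|P^4_{\theta'}-\mathcal D\|\le\epsilon$. Under $\theta'$, events that are possible under $\mathcal D$ have probability at least $\mu/2$, and all other events have probability less than $\nu^3$.

For each mark $c$, the event $X_2=X_3=c$ is possible. So there is a state $g_c$ for which $P_{\theta'}(H_2=g_c)$, $O'_{c,g_c}$ and $(O'T')_{c,g_c}$ are all at least $\nu$. These states are distinct, because $X_2\ne X_3$ is impossible. They have $\pi'_{g_c}<\nu$, because $X_1=c$ is impossible. Hence at most $m_0$ states have $\pi'_h\ge\nu$. For each such state, let $C_h$ be the set of marks $c$ with $(O'T')_{c,h}\ge\nu$.

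If $A_x(c)>0$, then some state has $\pi'_h\ge\nu$, $O'_{x,h}\ge\nu$ and $c\in C_h$. For that state, $C_h\subseteq\mathrm{supp}(A_x)$, since otherwise an impossible pair would have probability at least $\nu^3$. Keep only the sets $C_h$ that arise in this way. They form a family of at most $m_0$ nonempty sets. Each lies in some support, and every support is a union of them.

Charge a set to an edge if it contains a mark of that edge. Otherwise the set lies in some $\{b_i,b_i'\}$, and we charge it to $i$. Each set is charged once. Let $U'$ be the set of vertices charged at least twice.

- Every vertex is charged at least once. If $\{b_i\}$ or $\{b_i'\}$ is in the family, then $i\in U'$, because another set is needed to cover $\mathrm{supp}(A_i)$.
- Every edge $e$ is charged at least four times. For $r=1,\dots,4$, the edge marks in $\mathrm{supp}(A_{e,r})$ are $c_r$ and $c_{r+1}$, with indices modulo 4. So the four sets that cover $c_r$ within $\mathrm{supp}(A_{e,r})$ are distinct.
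- An edge $e$ with no endpoint in $U'$ is charged at least five times. The four sets covering the vertex marks of $A_{e,1},\dots,A_{e,4}$ are distinct. They are not singletons, so they are charged to $e$. A fifth set lies in $\mathrm{supp}(A_{e,0})$, which contains no vertex mark.

It follows that $|U'|$ plus the number of edges missed by $U'$ is at most $k$. Adding one endpoint of each missed edge gives a vertex cover of size at most $k$.

*The reduction.* Run the learner, within its time bound, on samples from $\mathcal D$. Accept if it returns an HMM with at most $m$ states that is within $\epsilon$ of $\mathcal D$. This can be checked exactly by enumerating the $n^4$ sequences. The procedure never accepts when there is no cover of size $k$, and it accepts with constant probability when there is one. So vertex cover is in RP. □

## 6 Related Work

### 6.1 Latent-Variable Models

The polynomial-time methods of Mossel and Roch (2006), Hsu et al. (2012) and Anandkumar et al. (2012) assume that $T$ and $O$ have full rank. Siddiqi et al. (2010) allow low-rank transitions, but they return an operator representation rather than an HMM, and their bound depends on a singular value of the bigram matrix. Jin et al. (2020) obtain polynomial sample complexity for controlled HMMs from well-conditioned emissions alone, with an algorithm that is not computationally efficient in general. Theorem 5.1 shows that such an assumption does not suffice for efficiently finding an HMM of the right size.

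Other results concern generic parameters (Allman et al., 2009; Huang et al., 2016). In particular, De Lathauwer (2006) decomposes generic tensors with one full-rank factor and two factors of dimension of order $\sqrt m$. The scale $\sqrt m$ in Proposition 5.2 is thus familiar. Our guarantees hold for all transitions, including those for which the $\Theta_h$ are linearly dependent.

Weiss and Nadler (2015) characterize minimality and identifiability for parametric-output HMMs with two aliased states. Pham et al. (2026) give recovery rates for maximum likelihood in Gaussian HMMs without assuming invertible transitions. For general parameterized families of discrete HMMs, Zubia and Jansen (2026) show that deciding identifiability is $\forall\mathbb R$-hard. Theorem 4.2 gives a polynomial-time test within the class of A-HMMs.

### 6.2 Anchor Methods

The convex-hull view of anchors comes from separable NMF and topic modeling (Arora et al., 2012; Arora et al., 2013). The model, the context representation and the use of Bayes' rule in (1) follow Stratos et al. (2016). Their framework permits general contexts, but requires the context matrix to have rank $m$. Huang et al. (2018) replace anchors by a weaker scattering condition, and retain full rank. The noisy NMF guarantees of Arora et al. (2012) and Gillis (2013) depend on the separation between vertices, which can be arbitrarily small in our setting.

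Probabilistic residual automata are a close relative. They have canonical minimal forms built from extreme conditional distributions (Esposito et al., 2002), and Glaude and Pietquin (2016) learn them by separable NMF under a conditioning assumption. The minimality argument in Theorem 4.1 is in the same spirit. However, these automata emit on transitions and distinguish states by their futures alone, so they do not provide $T$ and $O$. For example, the four states in Proposition 5.1 have only two distinct futures.

## 7 Conclusion

Anchors alone suffice to learn an HMM efficiently. Trigram probabilities determine the process, a polytope describes all its smallest anchor realizations, and a model with no extra states can be learned from polynomially many samples. The last statement fails for approximate anchors unless NP = RP.

Our results are theoretical, and we have not evaluated the algorithm on tagging data. The exponent of $1/\gamma$ in Corollary 4.1 is probably far from optimal. It also remains open whether the bound on anchor frequencies can be replaced by a bound on their emission probabilities alone.
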